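# Proximal split feasibility problems without knowledge of the operator: oracle complexity in terms of singular values

Claude

*Autonomous unpublished manuscript*

#### Abstract

The aim of this work is to determine how many evaluations of $A$, $A^*$, $g$ and $\operatorname{prox}_{\lambda g}$ are needed to solve a consistent proximal split feasibility and fixed point problem in Hilbert spaces up to a residual $\varepsilon$. We construct a deterministic algorithm that needs at most an absolute constant times

$$1+\sum_{k\ge1}\log^+\frac{R\,s_k(A)}{k\,\varepsilon}$$

evaluations. Here $s_k(A)$ are the singular values of $A$, and $R$ is the initial distance to the solution set. The algorithm is told nothing about $A$ or $R$. The constraint set in the domain of $A$ is regarded as known, and auxiliary computations, which include centres of gravity, are not counted. We prove a matching lower bound for deterministic methods in two settings: for every operator with nondense range, if the proximal mapping is evaluated only on that range; and for every operator with $s_k\le Ds_{2k}$, with unrestricted evaluations and a constant depending on $D$. We also give a strongly convergent viscosity version of the algorithm. Finally, we work out the complexity for several operators.

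**Keywords** Proximal split feasibility problems · Fixed point problems · Oracle complexity · Singular values

**Mathematics Subject Classification** 47J25 · 90C25 · 90C60

## 1 Introduction

In all that follows, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a bounded linear operator, and $S:H_1\to H_1$ is a nonexpansive mapping with fixed point set $F(S)$. The functions $f$ on $H_1$ and $g$ on $H_2$ are proper, convex and lower semicontinuous, and $\lambda>0$ is fixed. We study the problem of finding

$$x^*\in C:=F(S)\cap\operatorname{argmin}f\quad\text{with}\quad Ax^*\in\operatorname{argmin}g. \tag{1.1}$$

Its solution set is denoted by $\Omega$. The accuracy of a point $x\in C$ is measured by the norm of the residual

$$r(x):=(I-\operatorname{prox}_{\lambda g})Ax .$$

For $S=I$, (1.1) is the proximal split feasibility problem (PSFP). If moreover $f$ and $g$ are the indicator functions of closed convex sets $C$ and $Q$, it is the split feasibility problem (SFP) of Censor and Elfving (1994):

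$$x^*\in C,\qquad Ax^*\in Q. \tag{1.2}$$

In that case $\|r(x)\|=\operatorname{dist}(Ax,Q)$.

Byrne (2002) solved (1.2) by the CQ algorithm $x_{n+1}=P_C(x_n-\mu_nA^*r(x_n))$, with stepsizes in $(0,2/\|A\|^2)$. López et al. (2012) freed it from the operator norm by taking

$$\mu_n=\rho_n\frac{\|r(x_n)\|^2}{2\|A^*r(x_n)\|^2},\qquad 0<\rho_n<4. \tag{1.3}$$

Moudafi and Thakur (2014) carried this idea over to the PSFP. For the full problem (1.1), Khuangsatung et al. (2019) combined a self-adaptive stepsize with a contraction $\psi$:

$$\begin{cases}y_n=\operatorname{prox}_{\lambda\mu_nf}\big(\alpha_n\psi(x_n)+(1-\alpha_n)x_n-\mu_nA^*r(x_n)\big),\\ x_{n+1}=\beta_ny_n+(1-\beta_n)Sy_n.\end{cases} \tag{1.4}$$

Their main theorem asserts strong convergence to the point $x^*=P_\Omega\psi(x^*)$. They compare iteration counts numerically but give no rate.

Let $R$ be the distance from the starting point to $\Omega$. The CQ algorithm reaches residual $\varepsilon$ in $O((\|A\|R/\varepsilon)^2)$ steps. For the rule (1.3) with constant $\rho_n$, this order is attained already in the plane (He et al. 2025). Accelerated methods need $O(\|A\|R/\varepsilon)$ steps (Nesterov 1983; Beck and Teboulle 2009), and level methods reach this order on bounded sets without knowing $\|A\|$ (Lan 2015). Over the class of all operators of a given norm, the order is optimal (Nemirovsky 1992).

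These bounds see only the largest singular value, although the operators of inverse problems are usually compact. More is known in special cases. For linear equations, conjugate gradients profit from the decay of the singular values (Hanke 1995). Liu et al. (2023) exploit such decay for quadratics and for functions with a Lipschitz Hessian, a property that $\operatorname{dist}(Ax,Q)^2$ generally lacks. In dimension $d$, the method of centres of gravity needs $O(d\log(1/\varepsilon))$ steps (Levin 1965; Newman 1965). Nesting a cutting-plane method and an accelerated method, as in Gladin et al. (2021), multiplies their costs.

We therefore ask two questions. What is the best possible rate for a *given* operator $A$? How much of it is lost when nothing about $A$ is known in advance?

By an *evaluation* we mean one application of $A$, one of $A^*$, or one of $\operatorname{prox}_{\lambda g}$ together with the value of $g$ at the resulting point. As usual in oracle complexity, the set $C$ is regarded as known and other computations are free. The answers are expressed by

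$$L_A(t):=\sum_{k\ge1}\log^+\frac{t\,s_k(A)}{k},\qquad t>0. \tag{1.5}$$

In Sect. 3, we give one algorithm, without parameters, that reaches residual $\varepsilon$ after $O(1+L_A(R/\varepsilon))$ evaluations whenever $\Omega\ne\emptyset$. Up to a constant, this is never worse than the accelerated bound, and it is $o(1/\varepsilon)$ for every compact $A$. If $s_k(A)=O(k^{-\beta})$, the residual after $n$ evaluations is $O(n^{-1-\beta})$. We know of no earlier bound of this order for general $Q$ or $g$.

In Sect. 4, we show that deterministic methods cannot do better on (1.2), even if they know $A$ completely. This holds for every $A$ with nondense range if $P_Q$ is evaluated only at points $Ax$, as in the CQ algorithm and in (1.4). It holds without these two restrictions if $s_k(A)\le Ds_{2k}(A)$ for all $k$. In Sect. 5, we obtain strong convergence to the viscosity solution within a bound of the same form. The last section contains examples. Our algorithm computes centres of gravity, and we make no claim about its running time.

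Several ingredients are borrowed.

- The averaging step and the gap reduction come from the accelerated level method of Lan (2015), which builds on Lemaréchal et al. (1995).
- Our potential is a weighted form of the Wills functional (Hadwiger 1975). Centres of inflated or Gaussian-weighted bodies were used for online problems by Bubeck et al. (2020) and Liu et al. (2021).
- The lower bounds use resisting oracles (Nemirovsky and Yudin 1983), local smoothing as in Guzmán and Nemirovski (2015), and chains as in Nemirovsky (1992) and Woodworth and Srebro (2016).

The new step is to run acceleration, cutting planes and the learning of $A$ on a single potential, so that their costs add.

## 2 Preliminaries

Logarithms are to base 2, and $\log^+x=\log\max\{1,x\}$. The symbols $\kappa,\kappa_1,\kappa_2,\dots$ denote absolute constants. The singular values of a bounded operator are

$$s_k=s_k(A):=\sup_{\dim E=k}\ \min_{x\in E,\ \|x\|=1}\|Ax\|,$$

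with $s_k=0$ for $k>\dim H_1$. Thus $\|A\|=s_1\ge s_2\ge\cdots$, and $s_k(\Pi A)\le s_k(A)$ for every orthogonal projection $\Pi$. We put $\nu(t):=\#\{k:ts_k>k\}$.

**Lemma 2.1** *For $t>0$, the following hold:*

1. $1+L_A(2t)\le3(1+L_A(t))$;
2. $\sum_{i\ge0}\nu(2^{-i}t)\le L_A(2t)$;
3. $L_A(t)\le n\log^+(t\|A\|)+\frac32ts_{n+1}$ *for every* $n\ge0$;
4. *if $n\ge1$ and $\sum_{k\le n}\log^+(ts_k/n)\le n$, then $L_A(t)\le4n$.*

**Proof** The terms of index $2k$ and $2k+1$ in $L_A(2t)$ are each at most the $k$th term of $L_A(t)$, and the first term is at most $1+L_A(t)$. This gives (1). An index $k$ is counted at most $\log^+(2ts_k/k)$ times on the left of (2). Since $x^n/n!\le e^x$, we have

$$\sum_{k\ge1}\log^+(x/k)\le\tfrac32x,\qquad x\ge0, \tag{2.1}$$

which gives (3). In (4), the hypothesis implies $ts_n\le2n$. Hence the terms of $L_A(t)$ with $k\ge2n$ vanish, and those with $n<k<2n$ are at most 1. By the hypothesis and (2.1) with $x=n$, the first $n$ terms add up to at most $n+\frac32n$. ∎

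Let $h$ be the Moreau envelope of $\lambda g$ composed with $A$, and let $\tau_y$ be its tangent at $y$:

$$h(x):=\lambda g(\operatorname{prox}_{\lambda g}Ax)+\tfrac12\|r(x)\|^2,\qquad \tau_y(x):=h(y)+\langle A^*r(y),x-y\rangle .$$

The envelope is convex, and its gradient $I-\operatorname{prox}_{\lambda g}$ is firmly nonexpansive (Bauschke and Combettes 2017, Chap. 12). Therefore

$$\tau_y(x)\le h(x)\le\tau_y(x)+\tfrac12\|A(x-y)\|^2. \tag{2.2}$$

The set $C$ is closed and convex. If $\Omega\neq\emptyset$, then $\Omega$ is the set of minimizers of $h$ over $C$, and for $x^*\in\Omega$,

$$\|r(x)\|^2\le2\big(h(x)-h(x^*)\big),\qquad \|r(x)\|^2\le\langle A^*r(x),x-x^*\rangle. \tag{2.3}$$

Fix $u\in C$. For a continuous convex function $\phi$ and $t>0$, write

$$\phi_t(x):=\phi(x)+\frac{\|x-u\|^2}{2t^2}.$$

**Lemma 2.2** *Let $p_t$ minimize $\phi_t$ over $C$. Then*

$$\phi_t(c)\ge\phi_t(p_t)+\frac{\|c-p_t\|^2}{2t^2}\quad(c\in C),\qquad \|p_t-u\|\le\|p_{2t}-u\|\le4\|p_t-u\|.$$

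*If $c$ minimizes $\phi$ over $C$, then $\|p_t-u\|\le\|c-u\|$.*

**Proof** The first inequality is strong convexity, and the last follows from $\phi_t(p_t)\le\phi_t(c)$. Put $v=p_t-u$ and $v'=p_{2t}-u$. Monotonicity of $\partial(\phi+i_C)$ gives $\langle4v-v',v'-v\rangle\ge0$. Hence $(\|v'\|-\|v\|)(\|v'\|-4\|v\|)\le0$. ∎

**Lemma 2.3** (Prékopa 1973) *Every marginal of an integrable log-concave function on a Euclidean space is log-concave.*

**Lemma 2.4** (Grünbaum 1960; Lovász and Vempala 2007) *A real random variable $X$ with a log-concave density satisfies $\mathbb P(X\ge\mathbb EX)\ge1/e$.*

**Definition 2.5** Let $K\subset H_1$ be nonempty, bounded, closed and convex. Let $B:H_1\to\mathbb R^d$ be bounded and linear, and let $a>0$. Put

$$\|x\|_B^2:=a\|x\|^2+\|Bx\|^2,\qquad \mathcal D(B,a):=\det(I+a^{-1}BB^*),$$

$$G(\xi):=\min_{c\in K}\tfrac12\big(a\|c-u\|^2+\|\xi-Bc\|^2\big),\qquad \xi\in\mathbb R^d .$$

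The minimizer $c(\xi)$ is unique and depends continuously on $\xi$. The *weight* of $(K,B,a)$ is

$$W(K,B,a):=(2\pi)^{-d/2}\int_{\mathbb R^d}e^{-G(\xi)}\,d\xi .$$

Its *centre* is $\mathbb E\,c(\Xi)\in K$, where $\Xi$ has density proportional to $e^{-G}$. For $d=0$, the weight is $e^{-a\operatorname{dist}(u,K)^2/2}$ and the centre is $P_Ku$.

The function $G$ is convex, being a partial minimum of a jointly convex function. The weight increases with $K$. Neither $W$ nor $\mathcal D$ changes under an orthogonal change of coordinates in $\mathbb R^d$. By strong convexity,

$$\tfrac12\big(a\|c-u\|^2+\|\xi-Bc\|^2\big)\ge G(\xi)+\tfrac12\|c-c(\xi)\|_B^2,\qquad c\in K. \tag{2.4}$$

The next three lemmas describe the effect on the weight of adding a row to $B$, of cutting $K$, and of dilating $K$.

**Lemma 2.6** *Let $b\in H_1$, $B^+x:=(Bx,\langle b,x\rangle)$ and $\beta:=\sup\{\langle b,x\rangle:\|x\|_B\le1\}$. The function $G^+$ that belongs to $(K,B^+,a)$ satisfies*

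$$G(\xi)+\frac{(\zeta-\langle b,c(\xi)\rangle)^2}{2(1+\beta^2)}\le G^+(\xi,\zeta)\le G(\xi)+\frac{(\zeta-\langle b,c(\xi)\rangle)^2}{2}. \tag{2.5}$$

*Moreover,*

$$1\le\frac{W(K,B^+,a)}{W(K,B,a)}\le\sqrt{1+\beta^2},\qquad \mathcal D(B^+,a)=(1+\beta^2)\,\mathcal D(B,a).$$

**Proof** The choice $c=c(\xi)$ gives the upper bound in (2.5). For $c\in K$, the Cauchy–Schwarz inequality gives

$$(\zeta-\langle b,c(\xi)\rangle)^2\le(1+\beta^2)\big((\zeta-\langle b,c\rangle)^2+\|c-c(\xi)\|_B^2\big).$$

Together with (2.4), this is the lower bound. Integrating in $\zeta$ and then in $\xi$ compares the weights.

On the finite-dimensional span of $b$ and the range of $B^*$, we have $\mathcal D(B,a)=\det(I+a^{-1}B^*B)$ and $\beta^2=\langle(aI+B^*B)^{-1}b,b\rangle$. The last identity is therefore the formula for the determinant of a rank-one update. ∎

**Lemma 2.7** *Let $z$ be the centre of $(K,B,a)$. Let $K'\subset K$ be nonempty, closed and convex, with $\|c-z\|_B\ge5$ for all $c\in K'$. Then*

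$$W(K',B,a)\le2^{-1/5}\,W(K,B,a).$$

**Proof** Separate $z$ from $K'$ in the Hilbert norm $\|\cdot\|_B$. This gives $b\in H_1$ with $\beta=\frac12$ and

$$\langle b,c\rangle\le\zeta_0-\tfrac52\quad(c\in K'),\qquad\text{where }\zeta_0:=\langle b,z\rangle .$$

Let $Z$ be a standard normal variable independent of $\Xi$, and put $X=\langle b,c(\Xi)\rangle+Z$. Then $\mathbb EX=\zeta_0$. By (2.5), the density of $X$ is at most

$$q(\zeta):=\frac{(2\pi)^{-(d+1)/2}}{W(K,B,a)}\int e^{-G^+(\xi,\zeta)}\,d\xi .$$

By Lemmas 2.3 and 2.6, $q$ is log-concave and $1\le\int q\le\sqrt5/2$.

Choose $\zeta_1\in[-\infty,\infty)$ with $\int_{\zeta_1}^\infty q=1$. The restriction of $q$ to $(\zeta_1,\infty)$ is a log-concave probability density. Its upper tails $\min\{1,\int_\zeta^\infty q\}$ dominate those of $X$, so its mean is at least $\zeta_0$. Lemma 2.4 yields $\int_{\zeta_0}^\infty q\ge1/e$, and hence

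$$\mathbb P(X<\zeta_0)\le\frac{\sqrt5}2-\frac1e<0.751 .$$

Since $\mathbb P(Z>\frac32)<0.067$, the event $\langle b,c(\Xi)\rangle\ge\zeta_0-\frac32$ has probability at least $0.18$. On this event, $\|c-c(\Xi)\|_B\ge2$ for all $c\in K'$. By (2.4), passing from $K$ to $K'$ then raises $G(\Xi)$ by at least 2, and it never lowers $G$. The ratio of the weights is thus at most $1-0.18(1-e^{-2})<0.85<2^{-1/5}$. ∎

**Lemma 2.8** *Suppose that $a\|c-u\|^2\le2M$ on $K$. Then $W(K,B,a)\ge e^{-M}$. Suppose also that $p\in K$, $\Lambda\ge1$, $0<\vartheta\le\Lambda$ and $a'>0$, and that $K'\subset p+\Lambda(K-p)$ is nonempty, closed and convex. Then*

$$W(K',\vartheta B,a')\le e^M\Lambda^{2d}\,W(K,B,a).$$

**Proof** We always have $G(\xi)\ge\frac12\operatorname{dist}(\xi,BK)^2$. Under the hypothesis, also $G(\xi)\le M+\frac12\operatorname{dist}(\xi,BK)^2$, which gives the first assertion. The convex set $B(K-p)$ contains $0$, so $\vartheta BK'\subset\xi_0+\Lambda^2BK$ for some $\xi_0$. Substitute $\xi=\xi_0+\Lambda^2\xi'$ in the integral for $W(K',\vartheta B,a')$, and use $\operatorname{dist}(\xi,\vartheta BK')\ge\operatorname{dist}(\xi',BK)$. ∎

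## 3 Main results

This section presents the algorithm and bounds its cost. The algorithm minimizes the regularized function $h_t$ approximately while $t$ doubles. It keeps the following data:

- a point $x\in C$;
- a model $\hat h\le h$, which is a maximum of tangents;
- a radius $\varrho$ and an integer $m$;
- an orthonormal list $w_1,\dots,w_d\in H_2$ with $d<m$, together with the vectors $A^*w_i$.

We write

$$\operatorname{gap}:=h_t(x)-\min_C\hat h_t .$$

**Algorithm 3.1** Let $u\in C$ be a point that does not minimize $h$ over $C$.

*Step 0 (start).* Put $\hat h=\tau_u$, $m=1$, $d=0$ and $t=\|r(u)\|/\|A^*r(u)\|$. Compute

$$x=P_C\big(u-t^2A^*r(u)\big).$$

Halve $t$ and recompute $x$ until $2t\|A(x-u)\|\le\|x-u\|$. Evaluate $h(x)$.

*Step 1 (new stage).* Return the pair $(x,t)$. Put $\varrho=11\|x-u\|$ and double $t$.

*Step 2 (new phase).* Put $v=x$, $k=1$ and

$$\Delta=\frac{\varrho^2}{2t^2},\qquad \ell=\min_C\hat h_t+\frac\Delta2,\qquad a=\frac m{\varrho^2},\qquad \eta=\frac{\varrho\sqrt m}{60\,t}.$$

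During the phase, $K$ and $B$ refer to the current model and list:

$$K=\{c\in C:\hat h_t(c)\le\ell\},\qquad Bc=\eta^{-1}\big(\langle A^*w_i,c\rangle\big)_{i\le d}.$$

*Step 3 (iteration).* Let $z$ be the centre of $(K,B,a)$. Put $\theta=2/(k+1)$ and $y=(1-\theta)v+\theta z$, and replace $\hat h$ by $\max\{\hat h,\tau_y\}$. If $K$ is now empty, go to Step 4. Otherwise let $z'$ be the point of the new $K$ nearest to $z$ in $\|\cdot\|_B$, and distinguish three cases.

- **(a)** If $\|z'-z\|_B>5$, do nothing further.
- **(b)** If $\|z'-z\|_B\le5$ and $\|A(z'-z)\|\le15\eta$, replace $v$ by $(1-\theta)v+\theta z'$ and $k$ by $k+1$. If then $h_t(v)<h_t(x)$, put $x=v$.
- **(c)** Otherwise, append to the list the normalized component of $A(z'-z)$ orthogonal to the list. If now $d=m$, replace the list by an orthonormal basis of its span for which the $A^*w_i$ are orthogonal with nonincreasing norms. In this case, delete $w_m$ if $60t\|A^*w_m\|\le m$; if not, double $m$ and go to Step 2.

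*Step 4 (test).* If $\operatorname{gap}>\frac34\Delta$, go to Step 3. Otherwise multiply $\varrho$ by $\sqrt3/2$. Then go to Step 1 if $\|x-u\|\ge2\varrho$, and to Step 2 if not.

The first trial in Step 0 is a CQ step with the stepsize (1.3) for $\rho_n=2$. Each iteration uses at most six evaluations, and $\operatorname{prox}_{\lambda g}$ is evaluated only on $A(C)$. Our main theorem is the following.

**Theorem 3.2** *There is an absolute constant $\kappa$ with the following property. Algorithm 3.1 returns an infinite sequence of pairs $(x_j,t_j)$, $j\ge0$, with $x_j\in C$ and $t_j=2^jt_0$, such that:*

1. *$h(x_j)\le h(c)+\|c-u\|^2/(2t_j^2)$ for all $c\in C$;*
2. *at most $\kappa(1+L_A(t_j))$ iterations precede the return of $x_j$;*
3. *if $\Omega\ne\emptyset$ and $R=\operatorname{dist}(u,\Omega)$, then $\|x_j-u\|\le2R$ for all $j$, and for every $\varepsilon\in(0,\|r(u)\|)$ a point with $\|r(x_j)\|\le\varepsilon$ is returned after at most*

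$$\kappa\big(1+L_A(R/\varepsilon)\big)$$

*evaluations.*

**Proof** Since $u$ does not minimize $h$ over $C$, we have $A^*r(u)\neq0$, and $x\ne u$ in Step 0. The first trial value $\bar t$ is at least $1/\|A\|$, and the test in Step 0 holds once $t\le1/(2\|A\|)$. Hence

$$\frac1{4\|A\|}\le t_0\le\bar t,\qquad\text{and Step 0 makes at most }3+\log(\bar t\|A\|)\text{ trials.} \tag{3.1}$$

Let $p_t$ and $\hat p_t$ minimize $h_t$ and $\hat h_t$ over $C$. While $t$ is fixed, neither the gap nor $h_t(x)$ increases. By $\hat h\le h$ and Lemma 2.2,

$$\max\big\{\|x-p_t\|,\ \|x-\hat p_t\|,\ \|p_t-\hat p_t\|\big\}\le t\sqrt{2\operatorname{gap}}. \tag{3.2}$$

We split the rest of the argument into five claims.

**Claim 1.** *Assertion (1) holds, $\|x_j-u\|\le2\|p_{t_j}-u\|$, and in every phase*

$$\operatorname{gap}\le\Delta,\qquad \varrho/22\le\|p_t-u\|\le3\varrho. \tag{3.3}$$

Whenever Step 1 is entered, $X:=\|x-u\|$ is positive and $\operatorname{gap}\le X^2/(8t^2)$. After Step 4, this follows from the two tests made there. After Step 0, it follows from $x=\hat p_t$ and (2.2). Consequently

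$$h(x)=h_t(x)-\frac{X^2}{2t^2}\le\min_Ch_t,$$

which is (1). By (3.2), both $\|p_t-u\|$ and $\|\hat p_t-u\|$ lie in $[X/2,3X/2]$. By Lemma 2.2, $\|p_{2t}-u\|$ and $\|\hat p_{2t}-u\|$ lie in $[X/2,6X]$. Thus

$$h_{2t}(x)-\hat h_{2t}(\hat p_{2t})\le h_t(x)-\hat h_t(\hat p_{2t})+\frac{3(6X)^2}{8t^2}\le\frac{109X^2}{8t^2}\le\frac{(11X)^2}{2(2t)^2}.$$

So (3.3) holds when a stage begins. Doubling $m$ preserves it. If Step 4 leads to Step 2, then the reduced radius satisfies $\operatorname{gap}\le\varrho^2/(2t^2)$ and $\|x-u\|<2\varrho$, and (3.3) persists by (3.2). This proves Claim 1.

We record three consequences. First, $K$ lies within distance $\varrho$ of $\hat p_t$, by Lemma 2.2. With (3.2) and (3.3), this gives throughout a phase

$$\|x-u\|\le4\varrho,\qquad \|c-u\|\le5\varrho\quad(c\in K),\qquad h_t(x)\le\ell+\Delta/2. \tag{3.4}$$

Second, every iteration starts with

$$\min_C\hat h_t\le\ell-\Delta/4. \tag{3.5}$$

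This is clear for the first iteration of a phase, and for the others it follows from $\operatorname{gap}>\frac34\Delta$ and (3.4). In particular the centre is always defined. Third, $(2/\sqrt3)^{30}>66$, so by (3.3) the phases of one stage use at most 30 values of $\varrho$.

**Claim 2.** *A phase contains at most $m$ iterations of type (b).*

Let $v_k$ be the value of $v$ after the $k$th such iteration. There $v_k-y=\theta(z'-z)$, and the updated model satisfies $\hat h\ge\tau_y$ and $\hat h_t(z')\le\ell$. By (2.2) and convexity,

$$h_t(v_k)\le\hat h_t(v_k)+\frac{\theta^2}2\|A(z'-z)\|^2\le(1-\theta)h_t(v_{k-1})+\theta\ell+\frac{225}2\theta^2\eta^2 .$$

Subtracting $\ell$ and multiplying by $k(k+1)$, we obtain

$$k(k+1)\big(h_t(v_k)-\ell\big)\le(k-1)k\big(h_t(v_{k-1})-\ell\big)+450\eta^2 .$$

Since $\eta^2=m\Delta/1800$, it follows that $h_t(v_m)\le\ell+\Delta/4$. As $\min_C\hat h_t\ge\ell-\Delta/2$, the gap is then at most $\frac34\Delta$, and the phase ends.

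To count the other iterations, consider the potential

$$\Psi(K,B,a):=\log\mathcal D(B,a)-\log W(K,B,a).$$

Let $\Psi_i$ be its value at the start of the $i$th iteration. If $\Pi$ is the projection onto the span of the list, then

$$\mathcal D(B,a)=\prod_{k\le d}\Big(1+\big(60\,t\,s_k(\Pi A)/m\big)^2\Big). \tag{3.6}$$

By (3.4), Lemma 2.8 applies with $M=25m/2$. Using $d<m$ and $\log(1+s^2)\le1+2\log^+s$, we get

$$\Psi_1\ge0,\qquad \Psi_i\le2L_A(60t)+20m, \tag{3.7}$$

where $t$ and $m$ are the values at iteration $i$.

**Claim 3.** *If iterations $i$ and $i+1$ belong to the same phase, then $\Psi_{i+1}\ge\Psi_i$. If iteration $i$ has type (a) or (c), then $\Psi_{i+1}\ge\Psi_i+\frac15$.*

Shrinking $K$ does not decrease $\Psi$. In case (a), Lemma 2.7 gives the gain $\frac15$.

In case (c), $\|\Pi A(z'-z)\|\le5\eta$ and $\|A(z'-z)\|>15\eta$. Let $w$ be the appended vector and $b=A^*w/\eta$. Then $\langle b,z'-z\rangle>\sqrt{200}$, so $\beta^2>8$ in Lemma 2.6. Appending the row therefore raises $\Psi$ by at least $\frac12\log(1+\beta^2)>\log3$. A deletion does not increase $W$, by Lemma 2.6, and it lowers $\log\mathcal D$ by at most 1, by (3.6). The net gain exceeds $\log3-1>\frac15$. This gain from changing the list holds for any fixed set $K$.

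**Claim 4.** *If iteration $i$ is the last of a phase with parameter $m$, then $\Psi_{i+1}\ge\Psi_i-\kappa_1m$.*

Let $\hat h,K,B$ be the data at the start of iteration $i$, and mark the data at the start of the next phase by primes. By the rules of the algorithm and (3.4),

$$t'/t\in\{1,2\},\qquad m'/m\in\{1,2\},\qquad \sqrt3/2\le\varrho'/\varrho\le44 .$$

Let $\bar B$ be formed from the new list with the old $\eta$. By the proof of Claim 3, $\Psi(K,\bar B,a)\ge\Psi_i$. The map $\bar B$ has at most $m$ rows, and $B'=\vartheta\bar B$ with $\vartheta=\eta/\eta'<3$. By (3.6),

$$\mathcal D(B',a')\ge4^{-m}\,\mathcal D(\bar B,a). \tag{3.8}$$

For $c\in K'$, (3.4) gives $\|c-u\|\le5\varrho'\le220\varrho$ and

$$\hat h(c)\le\ell'\le h_t(x')+\Delta'/2\le\ell+\Delta/2+\Delta'/2 .$$

Since $\Delta'\le44^2\Delta$, we have $\hat h_t(c)\le\ell+\kappa_2\Delta$ with some $\kappa_2\geq1$. Let $p$ minimize $\hat h_t$ over $C$, and put $\Lambda=1+4\kappa_2$. By (3.5) and convexity,

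$$\hat h_t\Big(p+\frac{c-p}\Lambda\Big)\le\ell-\Big(1-\frac1\Lambda\Big)\frac\Delta4+\frac{\kappa_2\Delta}\Lambda=\ell .$$

Thus $K'\subset p+\Lambda(K-p)$. Lemma 2.8 gives

$$W(K',B',a')\le e^{25m/2}\Lambda^{2m}\,W(K,\bar B,a).$$

Together with (3.8), this proves Claim 4.

Now fix $j\ge1$. Consider the first $N$ iterations, for any $N$ such that all of them have $t\le t_j$. Let $\Sigma$ be the sum of the values of $m$ over the phases that these iterations meet.

**Claim 5.** $\Sigma\le64\,L_A(120\,t_j)$.

We always have $m\le2\nu(60t)$. For $m=1$, this follows from (3.1). A value $m$ is doubled only if $60ts_m\ge60t\|A^*w_m\|>m$, and then $\nu(60t)\ge m$.

The phases that end by doubling $m$ have distinct powers of two as parameters, so they contribute at most $4\nu(60t_j)$. Every other phase is the last one with its values of $t$ and $\varrho$, so each stage has at most 30 of them. By Lemma 2.1(2),

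$$\Sigma\le4\nu(60t_j)+60\sum_{i\le j}\nu(60t_i)\le64\,L_A(120\,t_j).$$

This proves Claim 5.

Among the $N$ iterations, set aside the last one from each phase and all those of type (b). By Claim 2, these number at most $2\Sigma$. If $N'$ iterations remain, then Claims 3 and 4 and (3.7) give

$$N'/5-\kappa_1\Sigma\le\Psi_N-\Psi_1\le2L_A(60t_j)+20\Sigma .$$

By Claim 5 and Lemma 2.1(1), $N\le\kappa_3(1+L_A(t_j))$. The bound does not depend on $N$, so every stage ends and (2) holds.

Finally, let $\Omega\ne\emptyset$. Claim 1 and Lemma 2.2 give $\|x_j-u\|\le2R$. By (1) and (2.3), $\|r(x_j)\|\le R/t_j$. By (2.3) again,

$$t_0\le\bar t\le R/\|r(u)\|<R/\varepsilon .$$

So the first $t_j\ge R/\varepsilon$ is less than $2R/\varepsilon$. By (3.1), Step 0 makes at most $3+L_A(R/\varepsilon)$ trials. Assertion (3) now follows from (2) and Lemma 2.1(1). ∎

The mapping $\operatorname{prox}_{\lambda f}$ can also be treated as an oracle whose calls are counted.

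**Corollary 3.3** *Let $S=I$, $\Omega\ne\emptyset$, $u\in H_1$ and $R=\operatorname{dist}(u,\Omega)$. Given $\varepsilon,\varepsilon'>0$, one can find $x\in H_1$ with*

$$\|(I-\operatorname{prox}_{\lambda g})Ax\|\le\varepsilon,\qquad\|(I-\operatorname{prox}_{\lambda f})x\|\le\varepsilon'$$

*by at most $\kappa_4\big(1+L_A(R/\varepsilon)+R/\varepsilon'\big)$ evaluations of $A$, $A^*$, $f$, $g$, $\operatorname{prox}_{\lambda f}$ and $\operatorname{prox}_{\lambda g}$, with no other information about the problem.*

**Proof** Put $\omega=\varepsilon/\varepsilon'$. Apply Theorem 3.2 with constraint set $H_1$ to

$$\tilde Ax=(Ax,\omega x),\qquad\tilde g(y,x)=g(y)+\omega^2f(x/\omega).$$

The solution set is $\Omega$, and the residual is $\big(r(x),\omega(I-\operatorname{prox}_{\lambda f})x\big)$. If its norm at $u$ is at most $\varepsilon$, take $x=u$. Otherwise use $s_k(\tilde A)\le2\max\{s_k(A),\omega\}$. By (2.1), this gives $L_{\tilde A}(t)\le L_A(2t)+3t\omega$, and Lemma 2.1(1) completes the proof. ∎

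**Remark 3.4**

- (i) If the constraint set is $H_1$, as in Corollary 3.3, all auxiliary problems are finite-dimensional. Their solutions lie in $u$ plus the span of the vectors returned by the adjoint.
- (ii) Assertions (1) and (2) of Theorem 3.2 rest only on (2.2) and do not require $\Omega\neq\emptyset$. They hold for $h=\varphi\circ A$ and $r=\nabla\varphi\circ A$ whenever $\varphi$ is convex with a 1-Lipschitz gradient.

## 4 Lower bounds for split feasibility problems

We now show that Theorem 3.2 is sharp already for problem (1.2). In this section a *method* is a deterministic rule that knows $A$, $C$, $R$ and $\varepsilon$ completely and learns about $Q$ only by evaluating $P_Q$.

**Theorem 4.1** *Let $A\ne0$ have nondense range, and let $C=H_1$. Suppose that a method evaluates $P_Q$ successively at points $Ax_1,\dots,Ax_n$, and that*

$$\min_{j\le n}\operatorname{dist}(Ax_j,Q)\le\varepsilon$$

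*for every polyhedron $Q$ for which (1.2) has a solution of norm at most $R$. Then*

$$n\ge\tfrac1{12}L_A\big(R/(9\varepsilon)\big),\qquad\text{and hence}\qquad 1+L_A(R/\varepsilon)\le\kappa_5\,n .$$

**Proof** Let $J=\{i\le3n:s_i>0\}$. For each $i\in J$, choose an $i$-dimensional subspace on which $\|Ax\|\ge\frac12s_i\|x\|$. The singular value decomposition of $A$ on the sum of these subspaces gives orthonormal families $(e_i)_{i\in J}$ in $H_1$ and $(f_i)_{i\in J}$ in $H_2$ with

$$Ae_i=\sigma_if_i,\qquad\sigma_i\ge s_i/2 .$$

Let $f_0$ be a unit vector orthogonal to the range of $A$. For $y\in H_2$, write $y_i=\langle y,f_i\rangle$.

We build $Q$ while the method runs. For each $i\in J$, we keep an interval $[c_i-a_i,c_i+a_i]$ and a slope $\gamma_i$. Initially

$$c_i=0,\qquad a_i=\frac{R\sigma_i}{\sqrt{3n}},\qquad\gamma_i=\gamma:=\frac1{\sqrt{2n}}.$$

When the $j$th query $w=Ax_j$ arrives, define

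$$\chi_j(y):=\max_{i\in J}\gamma_i\big(|y_i-c_i|+a_i/2\big).$$

Select an index $i$ that attains the maximum at $w$, and a sign $\epsilon$ with $\epsilon(w_i-c_i)\ge0$. Put

$$\phi_j(y):=\gamma_i\big(\epsilon(y_i-c_i)+a_i/2\big),\qquad Q_j:=\{y:\phi_l(y)\le y_0\text{ for all }l\le j\},$$

and answer the query by $P_{Q_j}w$. Then replace $(c_i,a_i,\gamma_i)$ by $(c_i-\frac34\epsilon a_i,\frac14a_i,\frac12\gamma_i)$, and divide all slopes by $1+1/n$.

The new interval lies in the old one, and $\phi_j\le0$ on it. In terms of the old data, the replacement turns the $i$th term of $\chi_j$ into at most $\frac12\gamma_i(|y_i-c_i|+\frac78a_i)$, which is no larger than before. Hence

$$\phi_j\le\chi_j,\qquad\phi_j(w)=\chi_j(w),\qquad\chi_{j+1}\le\chi_j/(1+1/n). \tag{4.1}$$

Take $Q=Q_n$. With the final midpoints $c_i$, the point $x^*=\sum_{i\in J}(c_i/\sigma_i)e_i$ satisfies $\|x^*\|\le R$ and $Ax^*\in Q$.

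We check that all answers are correct for $Q$. Let $w=Ax_j$ and $q=P_{Q_j}w$. Then $w-q=\sum_{l\le j}\mu_l(\nabla\phi_l-f_0)$ with $\mu_l\ge0$. Since $w_0=0$, we get $q_0=\sum_l\mu_l$ and $|w_i-q_i|\le\gamma q_0$ for $i\in J$. All slopes are at most $\gamma$, so

$$\chi_j(w)=\phi_j(w)\le\phi_j(q)+\gamma^2q_0\le(1+\gamma^2)q_0,$$

$$\chi_j(q)\le\chi_j(w)+\gamma^2q_0\le(1+1/n)\,q_0 .$$

For $l>j$, (4.1) now gives $\phi_l(q)\le\chi_{j+1}(q)\le q_0$. Thus $q\in Q\subset Q_j$, and $q=P_Qw$.

Let $n_i$ be the number of times that $i$ was selected, so that $\sum_in_i=n$. Each selection divides $\gamma_ia_i$ by 8, apart from the common factor $1+1/n$. For every $j\le n$ and every $i\in J$,

$$\operatorname{dist}(Ax_j,Q)\ge q_0\ge\frac{\chi_j(w)}{1+1/n}\ge\frac{R\sigma_i8^{-n_i}}{2e\sqrt6\,n}\ge\frac{Rs_i8^{-n_i}}{27\,n}.$$

The left side is at most $\varepsilon$ for some $j$. Therefore

$$\sum_{i\le3n}\log^+\Big(\frac R{9\varepsilon}\cdot\frac{s_i}{3n}\Big)\le\sum_i3n_i=3n .$$

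Parts (4) and (1) of Lemma 2.1 give the two assertions. ∎

The hypothesis on the range cannot simply be dropped from Theorem 4.1: for $A=I$, one projection solves the problem. It can always be arranged by replacing $H_2$ with $H_2\oplus\mathbb R$, which does not change the singular values. The next theorem restricts neither the range nor the queries.

**Theorem 4.2** *Let $s_{4n}(A)>0$. There is a subspace $C\subset H_1$ with the following property. For every method that evaluates $P_Q$ at $n-1$ arbitrary points of $H_2$ and then returns $x\in C$, there is a closed affine subspace $Q$ such that (1.2) has a solution of norm at most $R$ and*

$$\operatorname{dist}(Ax,Q)\ge\frac{R\,s_{4n}(A)}{3n}.$$

*If $s_k\le Ds_{2k}$ for all $k$, then a method of this kind that guarantees accuracy $\varepsilon$ must have*

$$1+L_A(R/\varepsilon)\le\kappa_6(1+\log D)\,n .$$

**Proof** Put $\sigma=\frac23s_{4n}$, and choose a subspace $E$ of dimension $4n$ on which $\|Ax\|\ge\sigma\|x\|$. Write $A(E)$ as an orthogonal sum $V\oplus V'$ of subspaces of dimension $2n$, and let $C=\{x\in E:Ax\in V\}$. Put $b=\sigma R/\sqrt n$.

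For orthonormal families $(f_j)_{j\le n}$ in $V$ and $(f'_j)_{j\le n}$ in $V'$, the vectors

$$v_1=\frac{f_1+f_1'}{\sqrt2},\qquad v_j=\frac{f_j+f'_j-f_{j-1}+f'_{j-1}}2\quad(2\le j\le n)$$

are orthonormal. Let

$$Q=\big\{y:\langle y,v_1\rangle=b/\sqrt2,\ \ \langle y,v_j\rangle=0\text{ for }2\le j\le n\big\}.$$

The point $b\sum_jf_j$ lies in $Q\cap V$ and has norm $\sigma R$. So (1.2) has a solution of norm at most $R$.

Regard $Ax$ as the $n$th query. When the $j$th query arrives, choose $f_j$ and $f'_j$ orthogonal to their predecessors and to the first $j$ queries. This is possible because $2j-1<2n$. The $j$th query is then orthogonal to every $v_l$ with $l>j$, so its projection onto $Q$ is determined by the vectors already chosen.

The numbers $y_j=\langle Ax,f_j\rangle$ satisfy $y_n=0$. Since $Ax\in V$, the Cauchy–Schwarz inequality gives

$$\operatorname{dist}(Ax,Q)^2=\tfrac12(y_1-b)^2+\tfrac14\sum_{j=2}^n(y_j-y_{j-1})^2\ge\frac{b^2}{4n}.$$

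This is the first assertion.

If the method guarantees accuracy $\varepsilon$, then $ts_N\le N$ for $t=R/\varepsilon$ and $N=4n$. The terms of $L_A(t)$ with $k>N$ therefore vanish. For $k\le N$, the doubling condition gives $ts_k/k\le D(N/k)^{1+\log D}$. By (2.1), $L_A(t)\le N\log D+\frac32N(1+\log D)$. ∎

## 5 Convergence theorem for the viscosity method

In this section, we approximate the particular solution that is sought by (1.4). Assume that $\Omega\ne\emptyset$, and let $\psi:H_1\to H_1$ be a contraction with constant $\delta\in[0,1)$. We restart Algorithm 3.1 from points produced by a shrinking projection scheme of the kind studied by Kimura and Nakajo (2012).

**Algorithm 5.1** Choose $u_1\in C$ and put $C_0=C$. For $k=1,2,\dots$, do the following.

1. If $r(u_k)=0$, put $x_k=u_k$. Otherwise run Algorithm 3.1 with $u=u_k$ for $2^k$ evaluations, and let $x_k$ be a point of least residual among $u_k$ and the points returned.
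2. Put
$$C_k=\{c\in C_{k-1}:\langle A^*r(u_k),u_k-c\rangle\ge\|r(u_k)\|^2\},\qquad u_{k+1}=P_{C_k}\psi(u_k).$$

The first $k$ rounds use at most $2^{k+2}$ evaluations.

**Theorem 5.2** *The sequence $\{x_k\}$ of Algorithm 5.1 lies in $C$ and converges strongly to the point $x^*=P_\Omega\psi(x^*)$. Put*

$$R=\max\Big\{\|u_1-x^*\|,\ \frac{\|\psi(x^*)-x^*\|}{1-\delta}\Big\}.$$

*Then, for every $\varepsilon>0$, we have $\|r(x_k)\|\le\varepsilon$ whenever $2^k\ge\kappa(1+L_A(R/\varepsilon))$, where $L_A(0):=0$.*

**Proof** By (2.3), $\Omega\subset C_\infty:=\bigcap_kC_k$. For $w\in H_1$ and $l\ge k$,

$$\|P_{C_l}w-P_{C_k}w\|^2\le\operatorname{dist}(w,C_l)^2-\operatorname{dist}(w,C_k)^2 .$$

Hence $P_{C_k}w\to P_{C_\infty}w$. Let $\bar u$ be the fixed point of the contraction $P_{C_\infty}\psi$. Then

$$\|u_{k+1}-\bar u\|\le\delta\|u_k-\bar u\|+\|P_{C_k}\psi(\bar u)-\bar u\|,$$

so $u_k\to\bar u$. From $\bar u\in C_k$, we get $\|r(u_k)\|\le\|A\|\,\|u_k-\bar u\|\to0$. Thus $\bar u\in\Omega\subset C_\infty$, and so $\bar u=x^*$.

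By Theorem 3.2(3), $\|x_k-u_k\|\le2\|u_k-x^*\|\to0$, which proves strong convergence. Finally,

$$\|u_{k+1}-x^*\|\le\delta\|u_k-x^*\|+\|\psi(x^*)-x^*\|,$$

so $\operatorname{dist}(u_k,\Omega)\le R$ by induction. The residual bound follows from Theorem 3.2(3). ∎

## 6 Examples

We first recover the two classical regimes and the transition between them.

**Example 6.1** Let $A$ be the inclusion of $\mathbb R^d$ in $\mathbb R^{d+1}$. Then $L_A(t)=\log(t^n/n!)$ with $n=\min\{d,\lfloor t\rfloor\}$. Since $2^{n-1}\le n^n/n!\le e^n$, the complexity in the model of Theorem 4.1 is, up to absolute constants,

$$1+d\log\Big(1+\frac R{d\,\varepsilon}\Big).$$

This is the accelerated bound for $R/\varepsilon\le d$, and the cutting-plane bound as $\varepsilon\to0$.

We next turn to infinite-dimensional spaces.

**Example 6.2** If $s_k\asymp k^{-\beta}$ with $\beta\ge0$, then $L_A(t)\asymp t^{1/(1+\beta)}$ as $t\to\infty$. The doubling condition holds, so Theorem 4.2 shows that the residual rate $n^{-1-\beta}$ cannot be improved. Table 1 lists several cases. Its first row is the operator in Example 6.3 of Khuangsatung et al. (2019). For the singular values of the Radon transform, see Natterer (1986). The last row is sharp in the sense of Theorem 4.1. In every row, the bound based on $\|A\|$ has order $\varepsilon^{-1}$.

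**Table 1** Order of the number of evaluations as $\varepsilon\to0$, for fixed $R$

| Operator | Order of $s_k$ | Order of $L_A(R/\varepsilon)$ |
|---|---|---|
| $(Ax)(s)=3s\,x(s)$ on $L^2[0,1]$ | $1$ | $\varepsilon^{-1}$ |
| Radon transform on the disc, with the standard weight | $k^{-1/4}$ | $\varepsilon^{-4/5}$ |
| $(Ax)(s)=\int_0^sx$ on $L^2[0,1]$ | $k^{-1}$ | $\varepsilon^{-1/2}$ |
| Weighted shift $Ae_k=2^{-k}e_{k+1}$ on $\ell^2$ | $2^{-k}$ | $\log^2(1/\varepsilon)$ |

**Remark 6.3** By Lemma 2.1(3), Algorithm 3.1 needs

$$O\Big(1+n\log^+\frac{\|A\|R}\varepsilon+\frac{s_{n+1}(A)R}\varepsilon\Big)$$

evaluations, simultaneously for every $n\ge0$. A few large singular values thus add only a logarithmic term, and the total is $o(1/\varepsilon)$ for every compact operator.
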